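# A Short Convergence Proof for the Deterministic Discrete Time System of a Minor Component Analysis Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Minor component analysis (MCA) estimates an eigenvector for the smallest eigenvalue $\sigma_m$ of a correlation matrix. Chen *et al.* proposed an MCA algorithm in 2019 and gave a convergence theorem for its deterministic discrete time system. The theorem assumes distinct eigenvalues, $\sigma_m<0.5$, a bound on the learning rate, and an initial weight vector that has norm at most $1-2\sigma_m$ and is not orthogonal to the minor component. We give a short, self-contained proof that covers its whole parameter range. Either the weight norm or the minor coordinate is eventually monotone, and in both cases one scalar gain must tend to 1. The limiting norm and direction then follow together. No estimate of coordinate ratios and no one-dimensional approximation is needed.

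**INDEX TERMS** Minor component analysis (MCA), neural networks, eigenvector, deterministic discrete time (DDT) method, monotone convergence.

## I. INTRODUCTION

The direction in which a multi-dimensional signal has the least power is called its minor component. It is used in problems such as emitter location [1] and curve fitting [2]. A linear neuron can learn this direction from a data stream without an eigenvalue decomposition.

Early MCA learning rules are due to Xu *et al.* [2] and Oja [3]. Douglas *et al.* [4] gave a self-stabilized rule, and further algorithms were designed by Feng *et al.* [5] and Ouyang *et al.* [6]. Chen *et al.* [7] proposed the rule

$$\theta(t+1)=\theta(t)-\mu\big[z(t)y(t)-(0.5-\|\theta(t)\|)\,\theta(t)\big],\tag{1}$$

where $y(t)\in\mathbb R^m$ is the input, $\theta(t)\in\mathbb R^m$ is the weight vector, $z(t)=\theta^T(t)y(t)$ is the output, and $\mu>0$ is the learning rate.

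Such rules are often studied by the deterministic discrete time (DDT) method [8]–[10], which averages the update over the input and keeps the learning rate fixed. The main theorem of [7], Theorem 3 there, concerns the DDT system of (1). It states that the weight vector converges to a minor eigenvector of norm $0.5-\sigma_m$. It requires $\sigma_m<0.5$, explicit bounds on $\mu$ and $\|\theta(0)\|$, and a nonzero initial minor coordinate.

The proof in [7], the only earlier one known to us, treats boundedness, direction and norm in turn. Its last stage replaces the system by a one-dimensional approximation. We show that the norm can be treated first, directly in the exact system, after which the direction is immediate. Beyond diagonalization, the argument uses only elementary facts about real sequences. As in [7], the result concerns the DDT system, not the stochastic rule (1).

Section II sets up the system and recalls the theorem. Section III compares the available methods of proof. Section IV contains the complete new proof, and Section V concludes.

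## II. ANALYSIS OF THE DDT SYSTEM

With $R=E[y(t)y^T(t)]$, the DDT system of (1) is

$$\theta(t+1)=\theta(t)-\mu\big[R\theta(t)-(0.5-\|\theta(t)\|)\,\theta(t)\big].\tag{2}$$

Let $a_1,\dots,a_m$ be orthonormal eigenvectors of $R$, where $m\ge2$. Throughout, their eigenvalues satisfy

$$\sigma_1\ge\dots\ge\sigma_{m-1}>\sigma_m,\qquad \sigma_m<0.5.\tag{3}$$

This includes the setting of [7], where $\sigma_1>\dots>\sigma_m\ge0$ and $\sigma_m<0.5$. Define

$$c=0.5-\sigma_m,\qquad d_j=\sigma_j-\sigma_m,\qquad r_t=\|\theta(t)\|,\qquad p_t=1+\mu(c-r_t).$$

In the coordinates $\phi_j(t)=\theta^T(t)a_j$, system (2) reads

$$\phi_j(t+1)=(p_t-\mu d_j)\,\phi_j(t),\qquad j=1,\dots,m.\tag{4}$$

Since $d_m=0$, the number $p_t$ is the gain of the minor coordinate $\phi_m$.

Theorem 3 of [7] states that $\theta(t)\to\pm c\,a_m$ if $r_0\le2c$, $\phi_m(0)\ne0$ and

$$\mu\le\min\left\{2,\ \frac1{\sigma_1+|2\sigma_m-0.5|},\ \frac1{0.5-\sigma_m}\right\}.\tag{5}$$

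Because $c+d_1=\sigma_1+0.5-2\sigma_m\le\sigma_1+|2\sigma_m-0.5|$, the middle bound in (5) implies

$$\mu(c+d_1)\le1.\tag{6}$$

It is therefore enough to prove the theorem with (6) in place of (5).

## III. COMPARISON OF CONVERGENCE PROOFS

This section gives context and credit. None of the cited results is used in Section IV.

### A. THE PROOF OF CHEN ET AL.

The argument in [7] has four stages:

1. The factors in (4) are nonnegative when $r_t\le2c$ (two cases).
2. The ball of radius $2c$ is invariant (two cases).
3. The ratios $\phi_j/\phi_m$, $j<m$, contract at a uniform rate, so the direction converges.
4. The vector $\theta(t)$ is treated as parallel to $a_m$, and the resulting recursion $r_{t+1}=p_tr_t$ is analyzed (three cases).

The error made in the fourth stage, [7, (47)–(50)], is not estimated there, and it affects the monotonicity used in that stage. For example, suppose that $r_t=c$ and $\theta(t)$ is not exactly parallel to $a_m$. Then (4) gives $r_{t+1}<c$, whereas the scalar recursion stays at $c$.

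We retain from [7] the coordinates (4), the invariant ball, and the split according to whether the norm ever falls to $c$ or below. The fact that the scalar recursion preserves $[0,c]$ is also from [7]. Lemma 1 condenses these bounds. The new step is to deduce $p_t\to1$ from the norm when $r_t$ stays above $c$, and from the minor coordinate otherwise. This removes the third stage and the approximation in the fourth.

### B. PROOFS FOR RELATED GRADIENT ALGORITHMS

Coordinate ratios also drive the analyses of gradient descent by Y. Chen *et al.* [11] for phase retrieval and by H. Chen *et al.* [12] for matrix factorization. For a rank-one iteration with adaptive steps, Jedra and Shah [13] prove attraction to a region, then alignment, then convergence of an approximate scalar recursion. These works concern other iterations and obtain quantitative rates, which we do not pursue.

System (2) is gradient descent on

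$$\tfrac12\theta^T(R-0.5I)\theta+\tfrac13\|\theta\|^3.$$

Carmon and Duchi [14] study objectives of this form with an added linear term $b^T\theta$. They use monotonicity of the norm and growth of the minor coordinate while the norm is small, and both ideas have counterparts below. Their basic convergence result assumes $b^Ta_m\ne0$ and an initial point on the ray through $-b$, so it does not cover (2).

## IV. SIMPLIFIED PROOF OF CONVERGENCE

We need one bound on the norm.

**Lemma 1:** If (3) and (6) hold and $r_0\le2c$, then for all $t\ge0$,

$$p_t>0\qquad\text{and}\qquad r_{t+1}\le p_tr_t\le\max\{r_t,c\}.\tag{7}$$

*Proof:* Suppose $r_t\le2c$. By (6), $p_t\ge1-\mu c\ge\mu d_1>0$. Hence every factor in (4) lies in $[0,p_t]$, and $r_{t+1}\le p_tr_t$.

If $r_t>c$, then $p_t<1$, so $p_tr_t<r_t$. If $r_t\le c$, then $\mu r_t\le1$, so

$$c-p_tr_t=(c-r_t)(1-\mu r_t)\ge0.$$

Thus (7) holds at time $t$. It gives $r_{t+1}\le2c$, and the lemma follows by induction. ∎

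By Section II, the next result contains Theorem 3 of [7].

**Theorem 1:** If (3) and (6) hold, $\|\theta(0)\|\le1-2\sigma_m$ and $\theta^T(0)a_m\ne0$, then the solution of (2) satisfies

$$\lim_{t\to\infty}\theta(t)=\pm(0.5-\sigma_m)\,a_m,$$

where the sign is that of $\theta^T(0)a_m$.

*Proof:* Replacing $a_m$ by $-a_m$ if necessary, assume $\phi_m(0)>0$. Then $\phi_m(t+1)=p_t\phi_m(t)>0$ for all $t$. We first show that $p_t\to1$.

*Situation 1: $r_t>c$ for all $t$.* By (7),

$$r_{t+1}/r_t\le p_t<1.$$

So $r_t$ decreases to a limit that is at least $c>0$. Hence $r_{t+1}/r_t\to1$, which forces $p_t\to1$.

*Situation 2: $r_T\le c$ for some $T$.* By (7), $r_t\le c$ for all $t\ge T$, and therefore $p_t\ge1$ for these $t$. From time $T$ on, $\phi_m(t)$ is thus positive, nondecreasing and at most $c$. It has a positive limit, so

$$p_t=\phi_m(t+1)/\phi_m(t)\to1.$$

In both situations $p_t\to1$, which means that $r_t\to c$. For $j<m$, the factor in (4) now tends to $1-\mu d_j\in(0,1)$, so $\phi_j(t)\to0$. Finally,

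$$\phi_m(t)=\Big(r_t^2-\sum_{j<m}\phi_j^2(t)\Big)^{1/2}\to c,$$

and hence $\theta(t)\to c\,a_m$. ∎

## V. CONCLUSIONS

The convergence theorem of [7] follows from the norm bound (7) and the fact that consecutive terms of a sequence with a positive limit have ratio tending to 1. The proof works with the exact DDT system and covers every matrix, learning rate and initial vector allowed in [7], including the boundary values. It replaces the three learning-rate bounds in (5) by the single weaker condition (6). Theorems 1 and 2 of [7], on boundedness and direction, also follow under their own hypotheses from Lemma 1 and Theorem 1, respectively.
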